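# Mode Detectability of Set-Valued Observers under Sparse Attacks: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khajenejad and Yong stated two sufficient conditions under which their residual-based observer eliminates every false hypothesis about the location of a sparse attack on a linear system with bounded noise. We show that this theorem is false as stated: one example meets both conditions while every residual vanishes. We then prove a replacement for the same observer, assuming a constant true mode and a known input common to all modes. Suppose the system remains strongly detectable when the channels of the true mode and of a false mode are attacked together. Then the false mode is eliminated within $n$ steps, where $n$ is the state dimension, of any time $k\ge1$ at which the attack on the channels it omits exceeds an explicit level. If the process noise bound is positive, this detectability condition is also necessary.

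## I. Introduction

An attacker who injects false data into a cyber-physical system does not reveal which sensors and actuators are affected. One defense treats each possible set of attacked channels as a hidden mode, runs one observer per mode, and discards a mode when its residual is too large to be caused by noise. The question is then whether all false modes are eventually discarded.

*Literature review.* Khajenejad and Yong [1] built such a scheme from the input and state observers of [2], and later extended it to nonlinear systems [3]. The main theorem of [1], its Theorem 4, asserts that either of two conditions guarantees the elimination of all false modes.

Other work relates attack identification to the system in which two candidate sets of channels are attacked at once. Pasqualetti, Dörfler and Bullo [4] use its invariant zeros, and Sandberg and Teixeira [5] use the rank of its Rosenbrock matrix on $|z|\ge1$. The sparse strong observability of [6] is a related condition. For bounded noise and $\rho$ attacked sensors, Nakahira and Mo [7] obtain resilient state estimates from residual-tested local estimators under $2\rho$-detectability.

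Closest to our positive result is the work of Sun, Cho and Hwang [8]. For nominally stable plants, they characterize by geometric methods when attacks of large impact can be detected and told apart. They also suggest bounding the impact by the $\ell_1$ norm of a stable inverse, as we do here.

*Contributions.* We set out to simplify the proof of [1, Theorem 4]. No proof at full strength is possible, because both of its parts are false (Proposition 1 and Example 1).

In its place we prove Theorem 1, which concerns the same algorithm but has different hypotheses. For a constant mode and a common known input, a rank condition and a sufficiently large attack force elimination within $n$ steps. The rank condition is necessary when the process noise bound is positive. Some condition on the attack size is necessary when both noise bounds are positive.

The rank condition comes from the line of work [4], [5], and our construction of an inverse from minors follows Massey and Sain [9]. What we add is the refutation and a short, exact analysis of the algorithm of [1]. No lemma of [1] is used.

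*Notation.* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, $\sigma_{\min}$ is the least nonzero singular value, and $(a;b)$ is a stacked vector. A matrix is Schur if its eigenvalues lie in the open unit disk.

## II. Problem Statement

There are finitely many vulnerable channels, indexing the columns of two matrices $G$ and $H$. Each channel is either an actuator, whose column of $H$ is zero, or a sensor, whose column of $G$ is zero. For a set $S$ of channels, $G_S$ and $H_S$ consist of the corresponding columns.

The modes $q\in\mathbb Q$, at least two in number, correspond to distinct sets $S_q$ of $\rho$ channels. With $G^q=G_{S_q}$ and $H^q=H_{S_q}$, a *trajectory of mode $q$* is a solution of

$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+G^qd_k+w_k,\\
y_k&=Cx_k+Du_k+H^qd_k+v_k,\qquad k\ge0,
\end{aligned}\tag{1}
$$

with $x_k\in\mathbb R^n$, $\|w_k\|\le\eta_w$, $\|v_k\|\le\eta_v$ and $\|x_0-\hat x_0\|\le\delta_0$. The matrices, the three bounds, $\hat x_0$, $u$ and $y$ are known. The attack $d_k\in\mathbb R^\rho$ and the constant true mode $q^*$ are unknown.

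In [1], the known input may depend on the mode, and every $d_k$ has $\rho$ nonzero entries. We take a common input and allow zero entries. Our counterexamples obey the conventions of both papers; see also Remark 2.

We call a set $S$ *strongly detectable* if

$$
P_S(z)=\begin{bmatrix}zI-A&-G_S\\ C&H_S\end{bmatrix}
$$

has full column rank for every complex $z$ with $|z|\ge1$. This is the standard rank form of the notion (cf. [2], [10]).

**Problem 1.** For system (1) and the observer of [1]:

1. Decide whether the conditions of [1, Theorem 4] force the elimination of all false modes.
2. Determine when a sufficiently large attack forces the elimination of a false mode.

## III. Observer Design

This section recalls the design of [1] and derives the property of its thresholds that we need.

### A. Overview of Multiple-Model Approach

Fix a mode $q$; we drop its superscript where no confusion can arise. Take a singular value decomposition $H^q=T_1^\top\Sigma V_1^\top$, where $\Sigma$ is invertible and $(T_1;T_2)$ and $[V_1\ V_2]$ are orthogonal. Put $C_i=T_iC$, $G_i=G^qV_i$ and $\bar y_k=y_k-Du_k$. Starting from $\hat x_0$, the observer of mode $q$ computes, for $k\ge1$,

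$$
\begin{aligned}
\hat d_{1,k-1}&=M_1T_1(\bar y_{k-1}-C\hat x_{k-1}),\\
\hat x_k^-&=A\hat x_{k-1}+Bu_{k-1}+G_1\hat d_{1,k-1},\\
\hat d_{2,k-1}&=M_2T_2(\bar y_k-C\hat x_k^-),\\
\hat x_k^\star&=\hat x_k^-+G_2\hat d_{2,k-1},\\
r_k&=T_2(\bar y_k-C\hat x_k^\star),\\
\hat x_k&=\hat x_k^\star+Lr_k.
\end{aligned}\tag{2}
$$

Its *residual* is $r_k$, and its attack estimate is $\hat d_k=V_1\hat d_{1,k}+V_2\hat d_{2,k}$. The set-valued estimates of [1] are balls about $\hat x_k$ and $\hat d_k$, whose radii play no part in elimination.

**Assumption 1.** For every mode $q$, the set $S_q$ is strongly detectable, $M_1\Sigma=I$, $M_2C_2G_2=I$, and

$$A_e=(I-LC_2)(I-G_2M_2C_2)(A-G_1M_1C_1)$$

is Schur.

These are the hypotheses of [1, Theorem 1], together with the stability of the observer chosen there. We do not need $L$ to be optimal.

### B. Mode Elimination and Thresholds

Given thresholds $\hat\delta_k^q\ge0$ fixed in advance, the algorithm sets

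$$
\hat{\mathbb Q}_0=\mathbb Q,\qquad
\hat{\mathbb Q}_k=\{q\in\hat{\mathbb Q}_{k-1}:\|r_k^q\|\le\hat\delta_k^q\}.
$$

For the analysis, we let (2) continue after its mode is eliminated.

**Lemma 1.** Under Assumption 1, there are matrices $\Phi_k,\Phi^w_{k,j},\Phi^v_{k,j}$ such that, on every trajectory of mode $q$,

$$
r_k^q=\Phi_k(x_0-\hat x_0)+\sum_{j<k}\Phi^w_{k,j}w_j+\sum_{j\le k}\Phi^v_{k,j}v_j.\tag{3}
$$

For some $\lambda\in(0,1)$, their norms are $O(\lambda^k)$, $O(\lambda^{k-j})$ and $O(\lambda^{k-j})$, respectively.

*Proof.* Put $e_k=x_k-\hat x_k$, $e_k^\star=x_k-\hat x_k^\star$ and

$$g_k=(A-G_1M_1C_1)e_{k-1}+w_{k-1}-G_1M_1T_1v_{k-1}.$$

From $M_1\Sigma=I$ we get $x_k-\hat x_k^-=g_k+G_2V_2^\top d_{k-1}$. Since $T_2H^q=0$ and $M_2C_2G_2=I$, it follows that

$$
e_k^\star=(I-G_2M_2C_2)g_k-G_2M_2T_2v_k,\qquad r_k=C_2e_k^\star+T_2v_k.
$$

Hence $e_k=e_k^\star-Lr_k$ equals $A_ee_{k-1}$ plus a fixed linear function of $(w_{k-1},v_{k-1},v_k)$. Iterate, using $\|A_e^k\|=O(\lambda^k)$. ∎

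By (3), the residual of the true mode has norm at most

$$
\delta_k^{q,\mathrm{tri}}=\delta_0\|\Phi_k\|+\eta_w\sum_{j<k}\|\Phi^w_{k,j}\|+\eta_v\sum_{j\le k}\|\Phi^v_{k,j}\|.
$$

This sequence is bounded, and it is summable if $\eta_w=\eta_v=0$. The design of [1] takes as threshold the smaller of the triangle-inequality bound and a second upper bound on (3). It therefore has the two properties below.

**Assumption 2.** The thresholds are *valid*, meaning that no mode is eliminated on any of its own trajectories. They are also *bounded*: $\bar\delta^q=\sup_k\hat\delta_k^q<\infty$.

Assumptions 1 and 2 are in force from now on.

## IV. Mode Detectability

**Definition 1.** The mode is *detected* on a trajectory if $\hat{\mathbb Q}_k=\{q^*\}$ for all sufficiently large $k$.

The detection time may depend on the trajectory, so this is the weakest reading of mode detectability in [1]. Theorem 4 of [1] asserts detection under either of the following conditions.

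**(C1)** There are known bounds $\|x_k\|\le R_x$ and $\|y_k\|\le R_y$ for all $k$, and for all $q\ne q'$,

$$
\sigma_{\min}(W^{q,q'})>\frac{\Delta^q+\Delta^{q'}+R_y\|T_2^q-T_2^{q'}\|}{\sqrt{R_x^2+\eta_v^2}},\tag{4}
$$

where

$$W^{q,q'}=\begin{bmatrix}C_2^q-C_2^{q'}&T_2^q-T_2^{q'}&-I&I&T_2^qD&-T_2^{q'}D\end{bmatrix}.$$

**(C2)** The attack has unlimited energy, $\sum_k\|d_k\|^2=\infty$, and $T_2^q\ne T_2^{q'}$ for all $q\ne q'$.

Here $\Delta^q$ is the limiting threshold bound defined in [1, Lemma 3]. Its formula involves only the noise bounds and the system and observer matrices, and it is finite when $\|A_e\|<1$. The statement in [1] leaves the last term of the numerator undefined, so we use the value from its proof.

There is a general obstruction to such a claim. The proofs for this section are in the Appendix.

**Proposition 1.** Let $\eta_w,\eta_v>0$. For every true mode, every known input and every sufficiently small $\varepsilon>0$, there is a trajectory with $d_k\equiv\varepsilon(1,\dots,1)^\top$ on which all residuals of all modes vanish. On it, no mode is ever eliminated.

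This attack has unlimited energy. Example 1 gives a system in which it meets both (C1) and (C2).

**Remark 1.** Both parts of the proof in [1] apply $\|Ms\|\ge\sigma_{\min}(M)\|s\|$ to matrices with more columns than rows. This inequality holds for $s\perp\ker M$, but the signals concerned are not so restricted.

Our replacement rests on two lemmas. The first says that each observer explains the data by its own mode, with its residual in the role of noise.

**Lemma 2.** Let $J=T_2^\top(I-C_2L)$. Whatever the true mode, the observer of mode $q$ satisfies, for $k\ge1$,

$$
\begin{aligned}
\hat x_k&=A\hat x_{k-1}+Bu_{k-1}+G^q\hat d_{k-1}+Lr_k,\\
y_k&=C\hat x_k+Du_k+H^q\hat d_k+Jr_k.
\end{aligned}\tag{5}
$$

The second provides a stable inverse with delay $n$.

**Lemma 3.** Let $U$ be a strongly detectable set of channels, and put

$$\Pi(s)=\begin{bmatrix}I-sA&-sG_U\\ C&H_U\end{bmatrix}.$$

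There is a matrix power series $\Lambda(s)=\sum_{j\ge0}\Lambda_js^j$ with $\Lambda(s)\Pi(s)=s^nI$ and $\kappa=\sum_j\|\Lambda_j\|<\infty$.

**Theorem 1 (Elimination of a False Mode).** Let Assumptions 1 and 2 hold for system (1). Fix modes $q\ne q^*$, put $U=S_{q^*}\cup S_q$, and let $f_k$ be the part of $d_k$ on the channels $S_{q^*}\setminus S_q$. Consider these statements:

- **(a)** $U$ is strongly detectable.
- **(b)** There is $\gamma<\infty$ such that, on every trajectory of mode $q^*$ and for every $k\ge1$, $\|f_k\|>\gamma$ implies $q\notin\hat{\mathbb Q}_{k+n}$.
- **(c)** Mode $q$ is eventually eliminated on every trajectory of mode $q^*$ on which $f$ is unbounded.

Then (a) ⇒ (b) ⇒ (c). Under (a) one may take

$$
\gamma=\kappa\max\big\{(1+\|C\|)\delta_0,\ \ \eta_w+\eta_v+(\|L^q\|+\|J^q\|)\bar\delta^q\big\}.\tag{6}
$$

If $\eta_w>0$, the three statements are equivalent.

The next result replaces the two parts of [1, Theorem 4]. Its first part applies also to bounded trajectories, and its second recovers a role for unlimited energy.

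**Corollary 1 (Sufficient Conditions for Mode Detectability).** Suppose that $S_{q^*}\cup S_q$ is strongly detectable for every $q\ne q^*$, and let $\gamma^*$ be the largest of the levels (6). The mode is detected if either of the following holds.

1. Each entry of $d_k$ exceeds $\gamma^*$ in magnitude at least once during $1\le k\le K$. In this case $\hat{\mathbb Q}_k=\{q^*\}$ for all $k\ge K+n$.
2. $\eta_w=\eta_v=0$, the thresholds satisfy $\hat\delta_k^q\le\delta_k^{q,\mathrm{tri}}$, and each entry of $d$ has unlimited energy.

**Remark 2.** The sufficiency statements cover attacks with no zero entries as a special case. If $\eta_w,\eta_v>0$, necessity also holds within that class. To see this, run its proof with $\eta_w/2$, replace the zero entries of both attacks by a small constant, and cancel the change with the noise.

## V. Examples

**Example 1 (both parts of [1, Theorem 4] fail).** Let

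$$
A=0_{2\times2},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0\\1&0\\1&0\end{bmatrix},\qquad D=0.
$$

Take $G=0$, $H=I_3$, $S_q=\{q\}$ for $q=1,2,3$, and $\eta_w=\eta_v=\delta_0=1$. Every set of channels is strongly detectable, $M_1=\Sigma=1$, $M_2$ is empty, and $A_e=0$ for every gain. So Assumption 1 holds. The matrices $T_2^q$ are distinct, since their kernels are the three coordinate axes.

Let $u_k\equiv R>0$ and $\hat x_0=(0;R)$. Every trajectory with $|d_k|\le1$ obeys the bounds $R_x=R+1$ and $R_y=4$. The blocks $-I$ and $I$ give $W^{q,q'}(W^{q,q'})^\top\succeq2I$, so the left side of (4) is at least $\sqrt2$. The numerator on the right is finite and independent of $R$. Hence (C1) holds for large $R$.

Now take any true mode, with

$$x_0=\hat x_0,\qquad d_k=\tfrac12,\qquad w_k=0,\qquad v_k=-\tfrac12H^{q^*}.$$

Then (C2) holds as well. However, $y_k=0$ and $C\hat x_k^{\star}=CBR=0$ in every observer. All residuals vanish, and no mode is eliminated, whatever the gains and thresholds.

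A larger attack is identified, as Corollary 1 predicts. In this system

$$r_k^q=T_2^q(Cw_{k-1}+v_k+H^{q^*}d_k),\qquad \delta_k^{q,\mathrm{tri}}=1+\sqrt2.$$

With these thresholds, a single value $|d_k|>2+2\sqrt2$ with $k\ge1$ eliminates both false modes.

**Example 2 (a growing attack does not rescue (C2)).** Let $n=1$, $A=2$, $C=(1;1)$, $H=I_2$ and $S_q=\{q\}$ for $q=1,2$, with $B$, $D$ and $G$ zero. Take $T_2^1=[0\ 1]$ and $T_2^2=[1\ 0]$. Assumption 1 holds whenever $|2(1-L)|<1$.

Let $\hat x_0=\delta_0=1$, $x_0=0$, $q^*=1$ and $d_k=2^k$, with no noise. Then (C2) holds and $y_k=(2^k;0)$. The observer of mode 2 has $\hat x_k=2^k$ and zero residual, so this false mode survives. Here condition (a) fails at $z=2$.

## VI. Conclusion

Neither condition of [1, Theorem 4] guarantees mode detection. For a constant mode and a common known input, the same algorithm does eliminate a false mode when the union of the two supports is strongly detectable and the attack on the omitted channels is large enough at some time $k\ge1$. The delay is at most $n$ steps. When the process noise bound is positive, the detectability condition cannot be weakened.

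## Appendix: Proofs

*Proof of Proposition 1.* Take $x_0=\hat x_0$, $w_k=-G^{q^*}d_k$ and $v_k=-H^{q^*}d_k$. These obey the noise bounds for small $\varepsilon$. The data are then those of the attack-free, noise-free solution from $\hat x_0$, which is a trajectory of every mode. By (3), all residuals vanish. ∎

*Proof of Lemma 2.* The first line of (5) follows from (2) and $G^q\hat d_k=G_1\hat d_{1,k}+G_2\hat d_{2,k}$. For the second, $\Sigma M_1=I$ gives $H^q\hat d_k=T_1^\top T_1(\bar y_k-C\hat x_k)$. Therefore

$$
\bar y_k-C\hat x_k-H^q\hat d_k=T_2^\top T_2(\bar y_k-C\hat x_k)=T_2^\top(r_k-C_2Lr_k).\qquad∎
$$

*Proof of Lemma 3.* For $0<|s|\le1$, the matrix $\Pi(s)=\operatorname{diag}(sI,I)P_U(1/s)$ has full column rank. So its maximal minors $m_i=\det(E_i\Pi)$, where the $E_i$ select rows, have no common zero there. They have degree at most $n$, since only $n$ rows of $\Pi$ depend on $s$, each affinely.

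Their greatest common divisor is thus $s^h\pi(s)$, where $h\le n$ and $\pi$ has no zero in $|s|\le1$. By Bézout's identity, $\sum_ip_im_i=s^h\pi$ for some real polynomials $p_i$. Set

$$
\Lambda=\frac{s^{n-h}}{\pi}\sum_ip_i\operatorname{adj}(E_i\Pi)E_i.
$$

Then $\Lambda\Pi=s^nI$. As $\Lambda$ is rational with no pole in $|s|\le1$, its Taylor coefficients decay geometrically. ∎

*Proof of Theorem 1.* **(a) ⇒ (b).** Put $e_k=x_k-\hat x_k^q$ and $a_k=d_k-\hat d_k^q$, where both attack vectors are padded with zeros to be indexed by $U$. No residual is tested at time $0$, so we reset the sensor entries of $a_0$ to zero. This leaves $G_Ua_0$ unchanged and makes $H_Ua_0=0$.

Subtracting (5) from (1) gives the identity of formal power series

$$\Pi(s)\sum_{k\ge0}(e_k;a_k)s^k=\sum_{k\ge0}b_ks^k,$$

where

$$
b_0=(e_0;\,Ce_0),\qquad b_k=(w_{k-1}-L^qr_k^q;\ J^qr_k^q-v_k)\quad(k\ge1).
$$

Multiply by $\Lambda(s)$ and compare the coefficients of $s^{k+n}$:

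$$
(e_k;a_k)=\sum_{j=0}^{k+n}\Lambda_{k+n-j}\,b_j.\tag{7}
$$

If $q\in\hat{\mathbb Q}_{k+n}$, then $\|r_j^q\|\le\bar\delta^q$ for $1\le j\le k+n$. Each $\|b_j\|$ in (7) is then at most the maximum in (6), so $\|(e_k;a_k)\|\le\gamma$. For $k\ge1$, $f_k$ is a subvector of $a_k$, because $\hat d_k^q$ vanishes outside $S_q$. Hence $\|f_k\|\le\gamma$.

**(b) ⇒ (c).** An unbounded $f$ exceeds $\gamma$ in norm at some $k\ge1$.

**(c) ⇒ (a) when $\eta_w>0$.** Suppose (a) fails, so that $P_U(z)(\zeta;\alpha)=0$ for some $|z|\ge1$ and some nonzero complex vector $(\zeta;\alpha)$. Scale this vector so that $\|\zeta\|\le\eta_w$. Since $S_q$ is strongly detectable, $\alpha$ has a nonzero entry in $S_{q^*}\setminus S_q$.

Put $\omega=z/|z|$ and $c_k=\omega^k\sum_{j=0}^{k-1}|z|^j$. Then $c_0=0$, $|c_k|\ge k$ and $c_{k+1}=zc_k+\omega^{k+1}$. Define

$$
e_k=\operatorname{Re}(c_k\zeta),\qquad a_k=\operatorname{Re}(c_k\alpha),\qquad w_k=\operatorname{Re}(\omega^{k+1}\zeta).
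$$

After multiplying $(\zeta;\alpha)$ by the imaginary unit if necessary, $a$ is unbounded on $S_{q^*}\setminus S_q$. Moreover, $\|w_k\|\le\eta_w$ and

$$
e_0=0,\qquad e_{k+1}=Ae_k+G_Ua_k+w_k,\qquad Ce_k+H_Ua_k=0.
$$

Write $a_k=d_k-d_k'$, with $d_k$ supported in $S_{q^*}$ and $d_k'$ in $S_q$. Let $x'$ be the noise-free trajectory of mode $q$ from $\hat x_0$ under the attack $d'$. Then $x'+e$ is a trajectory of mode $q^*$ with attack $d$, process noise $w$, no measurement noise and the same output.

Its $f$ is unbounded. But the data also come from a trajectory of mode $q$, so valid thresholds never eliminate $q$. Thus (c) fails. ∎

*Proof of Corollary 1.* The true mode survives because the thresholds are valid. The supports are distinct and of equal size, so each false mode $q$ omits a channel of $S_{q^*}$. Part 1 now follows from Theorem 1(b).

For part 2, suppose that a false mode $q$ is never eliminated. Then $\|r_k^q\|\le\delta_k^{q,\mathrm{tri}}$ is summable, and so is $\|b_k\|$. By (7),

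$$\sum_{k\ge1}\|f_k\|\le\kappa\sum_{j\ge0}\|b_j\|<\infty.$$

The omitted channel therefore has finite energy, a contradiction. ∎
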